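\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{Randomized smoothing on affine and projective groups:\\ the exact limit of certification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines how much randomized smoothing can certify against linear, affine and projective distortions, over all choices of noise on the group. For translations, rotations and scalings, any bounded set of attacks can be certified by taking the noise wide enough. For the affine group this is false: there is a ceiling which no noise exceeds, whatever its shape or size. The main result identifies this ceiling exactly, as the solution of one testing problem on a flag manifold. In the plane, a confidence $p$ can certify distortions of condition number below $\tan(\pi p/2)$ and no more, and a family of noises with closed-form certificates approaches this value. In dimension $d$, the logarithm of the ceiling is asymptotic to $\sqrt6\,\Phi^{-1}(p)/d$. Better certification procedures do not remove the obstruction. For fixed $d$, the number of classifier evaluations needed to certify condition number $\kappa$, by any black-box method, is of order $\kappa^{\lfloor d^2/4\rfloor}$.
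\end{abstract}

\section{Introduction}

Randomized smoothing is one of the few ways of proving the robustness of a classifier that make no use of its architecture~\cite{lecuyer,cohen}. The input is perturbed at random, and the most probable label is returned. If this label is probable enough, the Neyman--Pearson lemma guarantees that no attack in a certain set can change it. A general theory of the method, as called for in~\cite{yang}, has to answer two questions. Which noise is best for a given set of attacks? And what cannot be certified by any noise?

For additive attacks, both questions have been studied in depth~\cite{yang,blum,kumar,hayes}. The known obstructions are trade-offs between the certified radius and the size of the noise. For instance, certifying an $\ell_\infty$ ball in high dimension requires noise so large that it hides the input. The radius itself is never bounded, since it grows in proportion to the noise.

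Many attacks of interest are geometric rather than additive. A point cloud is stretched, or a planar scene is viewed from another position. Smoothing has been extended to such attacks in~\cite{fischer,tss,tpc,deformrs,gsmooth}. When the parameters of the transformations add under composition, as for translations or planar rotations, the additive theory carries over. For other families, such as linear maps of point clouds~\cite{tpc}, there are sufficient conditions tied to particular noises. To our knowledge, both questions have remained open for the linear, affine and projective groups.

The present work answers them when an attack is measured by its condition number $\kappa$. In the plane, the answer reads as follows. Some noise certifies the affine distortions of condition number at most $\kappa$, from a top-label probability $p$, if and only if
\begin{equation}\label{eq:intro}
\kappa<\tan(\pi p/2).
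\end{equation}
The size of the noise does not appear in \eqref{eq:intro}. At $p=3/4$, for example, no distribution on the affine group certifies $\kappa=2.42$.

Section~\ref{sec:cert} recalls what a smoothing certificate is. Section~\ref{sec:boundary} states the boundary theorem, which reduces the optimization over all noises to one explicit testing problem on a compact homogeneous space. In the additive setting, certificates can be improved by gathering more information about the classifier~\cite{mohapatra,dsrs,ettedgui}. The same section therefore also determines, up to a factor depending only on the error probability, the number of evaluations needed by an arbitrary black-box certifier.

Section~\ref{sec:examples} derives \eqref{eq:intro}. It also gives a family of noises on planar linear maps whose certificates are exact and in closed form, like the Gaussian certificate of~\cite{cohen}. Each of them is optimal among all noises that distort the input no more than it does. Section~\ref{sec:higher} treats dimension $d$, where the certified radius first grows with the noise and then saturates at order $1/d$. Section~\ref{sec:norot} extends the obstruction to sets of attacks which contain no rotations, including elastic deformations of images. The main proofs are in Section~\ref{sec:proofs}. Appendix~\ref{app:amenable} shows that a locally compact group has a ceiling exactly when it is not amenable, and Appendix~\ref{app:noise} gives an explicit asymptotically optimal noise in every dimension.

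Several of the tools are classical. The role of the flag manifold as a boundary goes back to Furstenberg~\cite{furstenberg}. Averaging over an amenable subgroup is the device behind the Hunt--Stein theorem~\cite{lehmann} and Zimmer's amenable actions~\cite{zimmer}. The closest mathematical precedent is the majorization of positive-definite functions of the regular representation by Harish-Chandra's spherical function~\cite{herz,chh}. In statistical terms, that result bounds a Hellinger affinity, whereas an exact certificate requires the whole power function. The planar noises are built from the hyperbolic secant distribution of~\cite{dacosta}, and use its factorization in Lobachevsky coordinates.

The scope of the results is as follows. The group acts exactly, as it does on point clouds or on images over a continuous domain, so that cropping and interpolation are not modelled. The noise is a random group element whose law does not depend on the input. Defenses that first normalize the input, or that discard part of it, are not covered. Finally, the classifier sees only the attacked input. Bounds obtained by adding noise to the parameter vector of the attack itself, as in~\cite{deformrs}, concern a different quantity unless parameters add under composition, and are not in conflict with \eqref{eq:intro}.

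\section{Smoothing certificates}\label{sec:cert}

Let $G$ be a Polish group, for instance a Lie group, acting measurably on a standard Borel space $\mathcal X$ of inputs. Fix a reference label. A classifier, possibly randomized, is described by a measurable function $f:\mathcal X\to[0,1]$, the probability that it returns any other label. A \emph{noise} is a Borel probability measure $\mu$ on $G$. The smoothed classifier returns the reference label at $x$ when
\[
f_\mu(x)=\int_G f(h\cdot x)\,\mu(dh)
\]
is less than $1/2$. This is the one-against-the-rest form used for Monte Carlo certification in~\cite{cohen}.

An attack replaces $x$ by $g\cdot x$, where $g$ belongs to a \emph{threat set} $S\subset G$. Its effect is to replace $\mu$ by $\mu g$, the law of $hg$ when $h$ has law $\mu$. A \emph{test} is a measurable function with values in $[0,1]$. For probability measures $\lambda_0,\lambda_1$ and $q\in(0,1)$, define the power function
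\[
\beta(\lambda_0,\lambda_1;q)=\sup\left\{\int\phi\,d\lambda_1\;:\;\phi\text{ is a test with }\int\phi\,d\lambda_0\le q\right\}.
\]
If $\lambda_1$ has density $\ell$ with respect to $\lambda_0$, the Neyman--Pearson lemma says that the best test thresholds $\ell$, and that
\begin{equation}\label{eq:NP}
\beta(\lambda_0,\lambda_1;q)=\min_{0\le t\le 1/q}\left\{1+tq-\int\min(\ell,t)\,d\lambda_0\right\}.
\end{equation}
Now put
\[
\beta_{\mu,S}(q)=\sup_{g\in S}\beta(\mu,\mu g;q).
\]
The noise $\mu$ is said to \emph{certify $S$ at level $q$} if $\beta_{\mu,S}(q)<1/2$. In that case, whenever the reference label has probability at least $p=1-q$ at $x$, it is returned at $g\cdot x$ for all $g\in S$.

The action is \emph{free at $x$} if $h\mapsto h\cdot x$ is injective. For instance, the affine group of $\R^d$ acts freely at any list of points that contains $d+1$ affinely independent ones. Every test on $G$ is then of the form $h\mapsto f(h\cdot x)$, because an injective Borel map has a Borel image and a Borel inverse. So $\beta_{\mu,S}(q)$ is exactly the supremum of $f_\mu(g\cdot x)$ over $g\in S$ and over classifiers with $f_\mu(x)\le q$, and the certificate cannot be improved.

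The following lemma will be used several times. Haar measure on a compact group is always normalized.

\begin{lemma}[Rotation Lemma]\label{lem:rotation}
Let $K$ be a compact subgroup of $G$, and assume $KSK=S$. Let $\bar\mu$ be the law of $hk$, where $h$ has law $\mu$ and $k$ is independent and Haar distributed on $K$. Then $\beta_{\mu,S}(q)\ge\beta_{\bar\mu,S}(q)$ for all $q$.
\end{lemma}

\begin{proof}
Take $g\in S$ and a test $\phi$ with $\int\phi\,d\bar\mu\le q$. Integrals against $\bar\mu$ are averages over $K$, so there exist $k_1,k_2\in K$ with
\[
\int\phi(hk_1)\,\mu(dh)\le q,\qquad \int\phi(hk_2g)\,\mu(dh)\ge\int\phi\,d(\bar\mu g).
\]
The test $\phi'(h)=\phi(hk_1)$ and the attack $g'=k_2gk_1^{-1}\in S$ then satisfy $\int\phi'd\mu\le q$ and $\int\phi'd(\mu g')\ge\int\phi\,d(\bar\mu g)$.
\end{proof}

\section{The boundary theorem}\label{sec:boundary}

Write $\|\lambda_0-\lambda_1\|_{\rm TV}=\sup_E|\lambda_0(E)-\lambda_1(E)|$. A second countable locally compact group $P$ is \emph{amenable} if it carries probability measures $m_n$ such that
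\begin{equation}\label{eq:reiter}
\sup_{y\in C}\|m_ny-m_n\|_{\rm TV}\longrightarrow0\qquad\text{for every compact }C\subset P.
\end{equation}
This is Reiter's form of the definition. Solvable groups and compact groups are amenable, and so are extensions of amenable groups by amenable groups~\cite[Appendix G]{bhv}.

In this section, $G$ is a second countable Lie group with a decomposition
\begin{equation}\label{eq:KP}
G=KP,\qquad K\text{ a compact subgroup},\quad P\text{ a closed amenable subgroup}.
\end{equation}
The compact manifold $B=G/P$ will be called the \emph{boundary}, and $b_0$ denotes the coset $P$. The group $K$ acts transitively on $B$. If $k$ is Haar distributed, the law $\nu$ of $kb$ is therefore the same for all $b\in B$. For $g\in G$, let $g^{-1}\nu$ be the measure $E\mapsto\nu(gE)$. Define
\[
\beta_S(q)=\sup_{g\in S}\beta(\nu,g^{-1}\nu;q),\qquad q_S=\inf\{q:\beta_S(q)\ge1/2\}.
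\]
These quantities involve no noise. If $S$ is compact, the densities of the measures $g^{-1}\nu$ with respect to $\nu$ are uniformly bounded, so $q_S>0$.

\begin{theorem}[Boundary Theorem]\label{thm:boundary}
Assume \eqref{eq:KP}. For every non-empty compact $S\subset G$ with $KSK=S$, and every $q\in(0,1)$,
\[
\inf_\mu\,\beta_{\mu,S}(q)=\beta_S(q),
\]
where the infimum is over all noises on $G$. A single sequence of noises approaches the infimum for all such $S$ and $q$. In particular, some noise certifies $S$ at level $q$ if and only if $\beta_S(q)<1/2$.
\end{theorem}

The proof is given in Section~\ref{pf:boundary}. It rests on the map
\begin{equation}\label{eq:b}
b(h)=h^{-1}b_0,\qquad\text{which satisfies}\qquad b(hg)=g^{-1}b(h).
\end{equation}
However widely the noise is spread over $G$, the point $b(h)$ stays in the compact space $B$, where the effect of the attack remains visible. Amenability of $P$ allows everything else to be hidden.

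Theorem~\ref{thm:boundary} concerns certificates computed from the single number $f_\mu(x)$. More generally, a \emph{certifier} is a randomized algorithm which knows $\mu$, $S$ and $x$, evaluates the classifier at $N$ adaptively chosen inputs, and then accepts or abstains. An evaluation at $z$ returns an independent bit of mean $f(z)$. Fix $\alpha\in(0,1/3)$, and call the certifier \emph{reliable} if it has the following two properties.
\begin{itemize}
\item If $f_\mu(g\cdot x)\ge1/2$ for some $g\in S$, it accepts with probability at most $\alpha$.
\item If $f=0$ everywhere, it accepts with probability at least $1-\alpha$.
\end{itemize}
The second property asks only that a constant classifier be certified. The definition covers procedures which estimate derivatives of $f_\mu$, or which sample from auxiliary distributions.

\begin{theorem}\label{thm:queries}
Under the assumptions of Theorem~\ref{thm:boundary}, let the action be free at $x$. For every noise, every reliable certifier has
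\[
N\ge\frac{1-2\alpha}{q_S}.
\]
For a suitable noise, there is a reliable certifier with $N\le1+\log(1/\alpha)/q_S$.
\end{theorem}

This is proved in Section~\ref{pf:queries}. The next two sections compute $\beta_S$ and $q_S$.

\section{Basic examples}\label{sec:examples}

\subsection{Amenable groups}
If $G$ is amenable, take $P=G$ and $K$ trivial. The boundary is a point, so $\beta_S(q)=q$. Every compact threat set can then be certified at every level $q<1/2$, and $O(\log(1/\alpha))$ evaluations suffice for a reliable certifier. This covers translations, rotations, similarities, shears along one fixed axis, and changes of brightness and contrast.

\subsection{Linear, affine and projective groups}
Let $d\ge2$ and $G_d=\{g\in GL(d,\R):|\det g|=1\}$. The QR factorization gives \eqref{eq:KP}, with $K=O(d)$ and $P$ the solvable group of upper triangular matrices in $G_d$. The boundary is the manifold of flags $V_1\subset\dots\subset V_{d-1}\subset\R^d$, where $\dim V_j=j$. A matrix $k\in O(d)$ represents the flag in which $V_j$ is spanned by its first $j$ columns. The density of $g^{-1}\nu$ with respect to $\nu$ is~\cite[Chapter I, \S5]{helgason}
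\begin{equation}\label{eq:jacobian}
J_g(k)=\prod_{j=1}^{d-1}\det\big((k^\top g^\top g\,k)_{[j]}\big)^{-1},
\end{equation}
where $M_{[j]}$ is the leading $j\times j$ block of $M$.

Let $\cond(g)$ be the ratio of the largest to the smallest singular value of $g$. For $\kappa\ge1$ and $q<1/2$, put
\[
S_\kappa=\{g\in G_d:\cond(g)\le\kappa\},\qquad q_d(\kappa)=q_{S_\kappa},\qquad \kappa_d(q)=\sup\{\kappa:\beta_{S_\kappa}(q)<1/2\}.
\]
By Theorem~\ref{thm:boundary}, $\kappa_d(q)$ is the supremum of the condition numbers that can be certified at level $q$. It will be called the \emph{ceiling}.

The group $GL(d,\R)$ and the affine group of $\R^d$ have the same boundary as $G_d$. Indeed, scalings and translations can be included in $P$, and they act trivially on flags. Thus $q_d(\kappa)$ and $\kappa_d(q)$ are unchanged if the noise is allowed to be affine, and if $S_\kappa$ is enlarged by scalings in a compact interval and translations in a centered ball. The same values also apply to $PGL(d,\R)$. So $d=2$ describes affine distortions of images, while $d=3$ describes both affine distortions of point clouds and homographies of images.

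\subsection{The plane}
For $a\ge1$, let $F_a$ be the distribution function of the probability density on $\R$ proportional to $(\cosh u)^{-a}$. In particular,
\[
F_1(u)=\frac2\pi\arctan(e^u),\qquad F_2(u)=\frac{e^{2u}}{1+e^{2u}}.
\]
When $d=2$, a flag is a line, and its angle $\theta$ is uniform under $\nu$. The variable $u=\log|\tan\theta|$ has distribution function $F_1$. Every element of $G_2$ with condition number $e^s$ lies in $Kg_sK$, where
\[
g_s=\diag(e^{s/2},e^{-s/2}).
\]
The map $g_s^{-1}$ adds $s$ to $u$ and preserves the sign of $\tan\theta$. The likelihood ratio is therefore $\cosh(u)/\cosh(u-s)$, which increases with $u$. The Neyman--Pearson lemma gives $\beta(\nu,g_s^{-1}\nu;q)=F_1(F_1^{-1}(q)+s)$, and \eqref{eq:intro} follows.

\begin{corollary}\label{cor:plane}
For linear or affine maps of the plane,
\[
\beta_{S_\kappa}(q)=\frac2\pi\arctan\Big(\kappa\tan\frac{\pi q}2\Big),\qquad
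q_2(\kappa)=\frac2\pi\arctan\frac1\kappa,\qquad \kappa_2(q)=\cot\frac{\pi q}{2}.
\]
\end{corollary}

\subsection{Hyperbolic secant noise}\label{sec:secant}
For $a>1$, let $\mu_a$ be the noise on $G_2$ whose density with respect to Haar measure is proportional to $\|h\|_F^{-2a}$. If $r=\log\cond(h)$, then $\|h\|_F^2=2\cosh r$. So $h^\top h$, viewed as a point of the hyperbolic plane, has the hyperbolic secant (or Herschel--Maxwell) distribution of~\cite[Section 7]{dacosta}. To sample from $\mu_a$, take $h=k_1g_rk_2$ with $\cosh r=U^{-1/(a-1)}$. Here $k_1,k_2$ are Haar distributed on $O(2)$, $U$ is uniform on $(0,1)$, and all three are independent.

\begin{proposition}\label{prop:secant}
Let $a>1$ and $\kappa>1$.
\begin{enumerate}
\item[(i)] $\beta_{\mu_a,S_\kappa}(q)=F_a(F_a^{-1}(q)+\log\kappa)$. Hence $\mu_a$ certifies $S_\kappa$ at level $1-p$ if and only if $\log\kappa<F_a^{-1}(p)$.
\item[(ii)] Let $\mu$ be any noise on $G_2$ with $\mu(\cond>t)\le\mu_a(\cond>t)$ for all $t$. If $\mu$ certifies $S_\kappa$ at level $q$, then so does $\mu_a$.
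\end{enumerate}
\end{proposition}

The proof is given in Section~\ref{pf:secant}. For $a=2$, the certificate is $\kappa<\sqrt{p/(1-p)}$. At $p=0.9$ this gives $\kappa<3$, against a ceiling of about $6.31$. As $a$ decreases to $1$, the certificate converges to the ceiling.

Scalings and translations can be added at an arbitrarily small cost. Take the noise $z\mapsto e^{\sigma\xi_0}hz+\sigma'\xi$, where $h$ has law $\mu_a$ and $\xi_0,\xi$ are independent standard Gaussians. An attack $z\mapsto e^cgz+t$ replaces $h$ by $hg$ and shifts the two Gaussian variables. These shifts change the law by at most
\[
|c|/\sigma+\E\min\{1,\,e^{\sigma\xi_0}|ht|/\sigma'\}
\]
in total variation. For bounded $c$ and $t$, this is small if first $\sigma$ and then $\sigma'$ are taken large.

\section{Higher dimensions}\label{sec:higher}

From now on, $D=\lfloor d^2/4\rfloor$, and $\Phi$ is the standard normal distribution function.

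\begin{theorem}\label{thm:higher}
\begin{enumerate}
\item[(i)] There are universal constants $c,C>0$ such that, for all $d\ge2$ and $\kappa>1$,
\[
\tfrac12\,\kappa^{-D}\le q_d(\kappa)\le\min\Big\{(C/\kappa)^{D},\;16\exp\big(-c\,d^2(1-\kappa^{-2})^2\big)\Big\}.
\]
\item[(ii)] For fixed $q\in(0,1/2)$,
\[
\lim_{d\to\infty}d\,\log\kappa_d(q)=\sqrt6\;\Phi^{-1}(1-q).
\]
\end{enumerate}
\end{theorem}

The proof is given in Section~\ref{pf:higher}. Combined with Theorem~\ref{thm:queries}, part (i) shows that, for fixed $d$ and $\alpha$, the optimal number of evaluations is of order $\kappa^D$. This is $\kappa$ for planar affine maps, and $\kappa^2$ for point clouds and homographies. For any fixed $\kappa>1$, it is $\exp(\Theta(d^2))$ as $d$ grows.

Noises that approach the ceiling distort the input severely. The next result gives the trade-off between radius and noise size, which is the counterpart of the additive bounds in~\cite{yang,blum,kumar}. Let $\kappa_d(q,L)$ be the supremum of those $\kappa$ for which $S_\kappa$ is certified at level $q$ by a noise supported on $S_L$.

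\begin{proposition}\label{prop:budget}
For each $q\in(0,1/2)$ there are $c_q,C_q>0$ such that, for all $d\ge2$ and $L>1$,
\[
c_q\,\frac{\min\{1,\log L\}}{d}\le\log\kappa_d(q,L)\le C_q\,\frac{\min\{1,\log L\}}{d}.
\]
\end{proposition}

This is proved in Section~\ref{pf:budget}. While the noise is small, the radius is proportional to it, as in the additive theory. Once $\log L$ is of order one, further noise gains only a constant factor.

\section{Threat sets without rotations}\label{sec:norot}

The assumption $KSK=S$ allows the attacker to rotate freely. It is used to obtain exact constants, but the obstruction does not depend on it. In the following lemma, $G$ is any Polish group, and $K$ need not be a subgroup of $G$.

\begin{lemma}\label{lem:norot}
Let a compact Lie group $K$ act continuously and transitively on a manifold $B$, with invariant probability measure $\nu$. Let $b:G\to B$ be measurable, and let $\gamma$ be a homeomorphism of $B$. Assume that for every $k\in K$ there is $g_k\in S$ with
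\[
b(hg_k)=k\gamma k^{-1}b(h)\qquad\text{for all }h\in G.
\]
Let $E\subset B$ be a Borel set with $\nu(\gamma^{-1}E)\ge3/4$. Then no noise certifies $S$ at a level $q>\nu(E)$. If the action is free at $x$, every reliable certifier satisfies $N\nu(E)\ge(1-3\alpha)/2$.
\end{lemma}

The proof is given in Section~\ref{pf:norot}.

\subsection{Pure stretches}
Suppose only that $S$ contains the symmetric positive-definite members of $S_\kappa$. The lemma applies with $b$ as in \eqref{eq:b}, and with $\gamma$ any positive diagonal matrix in $S_\kappa$. In the plane, take $\gamma=g_s^{-1}$ with $s=\log\kappa$, and $E=\{u\ge s-F_1^{-1}(3/4)\}$. Since $\tan(3\pi/8)=1+\sqrt2$, certification at level $1-p$ requires
\[
\kappa\le(1+\sqrt2)\tan(\pi p/2).
\]
In dimension $d$, the upper bounds in Theorem~\ref{thm:higher}(i) are proved by exhibiting such a pair $(\gamma,E)$. They therefore also bound the level at which pure stretches can be certified.

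\subsection{Elastic deformations}
Let $G$ be the group of $C^1$ diffeomorphisms of $\R^2$, acting on continuous images $x:\R^2\to\R^3$ by $h\cdot x=x\circ h^{-1}$. The action is free at any injective $x$. For $0<\varepsilon\le1/2$ and an integer $m\ge1$, let $S_{\varepsilon,m}$ consist of the maps $z\mapsto z+\tau(z)$, where $\tau$ is smooth, is supported in the unit square, and satisfies
\[
\|\nabla\tau\|_\infty\le\varepsilon,\qquad\|\nabla^2\tau\|_\infty\le\varepsilon m.
\]
These are the deformations of strain at most $\varepsilon$ which vary on the scale of an $m\times m$ grid.

\begin{proposition}\label{prop:elastic}
There is a universal $c>0$ with the following property. If a noise on $G$ certifies $S_{\varepsilon,m}$ at level $q$, then $q\le4\exp(-c\,\varepsilon^2m^2)$. If the action is free at $x$, every reliable certifier has $N\ge\frac18(1-3\alpha)\exp(c\,\varepsilon^2m^2)$.
\end{proposition}

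The proof is in Section~\ref{pf:elastic}. With $N\ge2$ evaluations and $\alpha$ fixed, the certifiable strain is thus $O(\sqrt{\log N}/m)$, however large or rough the random deformations may be. This bound is one-sided, and no matching noise is claimed.

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:boundary}}\label{pf:boundary}

\subsubsection{The lower bound}
Let $\mu$ be any noise, and let $\bar\mu$ be as in Lemma~\ref{lem:rotation}. By \eqref{eq:b}, $b(hk)=k^{-1}b(h)$. So $b$ has law $\nu$ under $\bar\mu$, and law $g^{-1}\nu$ under $\bar\mu g$. For any test $\psi$ on $B$, the test $\psi\circ b$ on $G$ therefore satisfies
\[
\int\psi\circ b\;d\bar\mu=\int\psi\,d\nu,\qquad\int\psi\circ b\;d(\bar\mu g)=\int\psi\,d(g^{-1}\nu).
\]
Hence $\beta_{\bar\mu,S}(q)\ge\beta_S(q)$, and Lemma~\ref{lem:rotation} gives $\beta_{\mu,S}(q)\ge\beta_S(q)$.

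\subsubsection{The upper bound}
Choose a Borel map $s:B\to K$ with $s(b)b_0=b$ for all $b$. One exists because $K\to B$ is a smooth fibre bundle. Let $m_n$ be measures on $P$ as in \eqref{eq:reiter}. Define $\mu_n$ as the law of
\[
h=y\,s(b)^{-1},
\]
where $y$ and $b$ are independent, with laws $m_n$ and $\nu$. This noise depends on neither $S$ nor $q$. For $g\in S$,
\begin{equation}\label{eq:cocycle}
hg=y\;c(g,b)\;s(g^{-1}b)^{-1},\qquad\text{where }c(g,b)=s(b)^{-1}\,g\,s(g^{-1}b).
\end{equation}
The element $c(g,b)$ fixes $b_0$, so it belongs to $P$. It also belongs to $KSK=S$. Since $P\cap S$ is compact, \eqref{eq:reiter} gives
\[
\delta_n=\sup_{y'\in P\cap S}\|m_ny'-m_n\|_{\rm TV}\longrightarrow0.
\]
Let $\phi$ be a test on $G$ with $\int\phi\,d\mu_n\le q$, and define a test on $B$ by
\[
\psi(b)=\int_P\phi\big(y\,s(b)^{-1}\big)\,m_n(dy).
\]
Then $\int\psi\,d\nu=\int\phi\,d\mu_n\le q$. For fixed $b$, deleting the factor $c(g,b)$ in \eqref{eq:cocycle} changes the expectation of $\phi(hg)$ by at most $\delta_n$. Therefore
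\[
\int\phi\,d(\mu_ng)\le\int\psi(g^{-1}b)\,\nu(db)+\delta_n\le\beta(\nu,g^{-1}\nu;q)+\delta_n.
\]
Taking suprema over $\phi$ and $g$ gives $\beta_{\mu_n,S}(q)\le\beta_S(q)+\delta_n$. \qed

\subsection{Proof of Theorem \ref{thm:queries}}\label{pf:queries}

Fix $q>q_S$. There exist $g\in S$ and a test $\psi$ on $B$ with
\[
\int\psi\,d\nu\le q,\qquad\int\psi(g^{-1}b)\,\nu(db)\ge\tfrac12.
\]
Indeed, at a level strictly between $q_S$ and $q$, the supremum of the powers is at least $1/2$, and one may mix a nearly optimal test with a small multiple of the constant test $1$. By averaging over $K$, there is $k_0\in K$ with $\int\psi(g^{-1}k_0b(h))\,\mu(dh)\ge1/2$.

For $k\in K$, define a classifier by $f_k(h\cdot x)=\psi(k\,b(h))$, with $f_k=0$ outside the orbit of $x$. The attack $g_k=k_0^{-1}gk$ belongs to $S$, and \eqref{eq:b} gives
\[
(f_k)_\mu(g_k\cdot x)=\int\psi\big(g^{-1}k_0b(h)\big)\,\mu(dh)\ge\tfrac12.
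\]
So a reliable certifier accepts each $f_k$ with probability at most $\alpha$.

Now let $k$ be Haar distributed. For every fixed input $z$, $\E f_k(z)\le q$. Answer the $i$th evaluation of a classifier $f$, at a point $z$, with the indicator of $U_i<f(z)$, where the $U_i$ are independent and uniform on $(0,1)$. Run the certifier on $f=0$. Its evaluation points $z_1,\dots,z_N$ are then independent of $k$ and of the $U_i$. With the same internal randomness, its run on $f_k$ is identical unless $U_i<f_k(z_i)$ for some $i$, and this has probability at most $Nq$. Consequently,
\begin{equation}\label{eq:coupling}
\Pr(\text{the certifier accepts }f_k)\ge1-\alpha-Nq.
\end{equation}
Thus $Nq\ge1-2\alpha$, and the lower bound follows by letting $q$ decrease to $q_S$.

For the upper bound, take $q<q_S$. By Theorem~\ref{thm:boundary}, some noise $\mu$ certifies $S$ at level $q$. Evaluate the classifier at $h_i\cdot x$ for $N=\lceil\log(1/\alpha)/q\rceil$ independent draws $h_i$ from $\mu$, and accept if every bit is zero. The classifier $f=0$ is always accepted. If $f_\mu(g\cdot x)\ge1/2$ for some $g\in S$, then $f_\mu(x)>q$, and $f$ is accepted with probability at most $(1-q)^N\le\alpha$. For $q$ close enough to $q_S$, $N\le1+\log(1/\alpha)/q_S$. \qed

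\subsection{Proof of Proposition \ref{prop:secant}}\label{pf:secant}

For $h\in G_2$, define $u=u(h)$ and $v=v(h)$ by
\[
h^\top h=\begin{pmatrix}e^u\cosh v&\sinh v\\ \sinh v&e^{-u}\cosh v\end{pmatrix}.
\]
These are Lobachevsky coordinates on the hyperbolic plane. Haar measure on $G_2$ projects to a multiple of the area element $\cosh v\,du\,dv$, and $\|h\|_F^2=2\cosh u\cosh v$. As in~\cite{dacosta}, the density factorizes: under $\mu_a$, the pair $(u,v)$ has Lebesgue density proportional to $(\cosh u)^{-a}(\cosh v)^{1-a}$. In particular, $u$ has distribution function $F_a$. Moreover,
\begin{equation}\label{eq:shift}
u(hg_s)=u(h)+s,\qquad v(hg_s)=v(h).
\end{equation}

To prove (i), note that $\mu_a$ is invariant under right multiplication by $K$, so it is enough to consider the attacks $g_s$ with $0\le s\le\log\kappa$. The group $G_2$ is unimodular, and so
\[
\frac{d(\mu_ag_s)}{d\mu_a}(h)=\left(\frac{\|h\|_F^2}{\|hg_s^{-1}\|_F^2}\right)^{a}=\left(\frac{\cosh u}{\cosh(u-s)}\right)^{a}.
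\]
This is a non-decreasing function of $u$ alone. The best test at level $q$ is thus the indicator of $\{u\ge-F_a^{-1}(q)\}$. By \eqref{eq:shift}, its power is $F_a(F_a^{-1}(q)+s)$, which is largest at $s=\log\kappa$.

To prove (ii), use Lemma~\ref{lem:rotation} to replace $\mu$ by $\bar\mu$. This does not change the law of $r=\log\cond(h)$. Under both $\bar\mu$ and $\mu_a$, the matrix $M=h^\top h$ has eigenvalues $e^{\pm r}$ and uniformly distributed axes, independent of $r$. Hence
\[
\tanh u=\frac{M_{11}-M_{22}}{M_{11}+M_{22}}=\tanh r\,\cos\Theta,
\]
where $\Theta$ is uniform on the circle and independent of $r$. Put $s=\log\kappa>0$. Given $r$, the probability that $u\ge s$ is a non-decreasing function of $r$, and the probability that $u\ge0$ is at least $1/2$. By the assumption on $\mu$ and by \eqref{eq:shift},
\[
\bar\mu(u\ge s)\le\mu_a(u\ge s)=F_a(-s),\qquad(\bar\mu g_s)(u\ge s)=\bar\mu(u\ge0)\ge\tfrac12.
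\]
So $\mu$ can certify $S_\kappa$ only at levels $q<F_a(-s)$. By (i), $\mu_a$ certifies $S_\kappa$ at all these levels. \qed

\subsection{Proof of Theorem \ref{thm:higher}}\label{pf:higher}

\subsubsection{Notation}\label{pf:notation}
Three standard facts about a Haar distributed $k\in SO(d)$ will be used (see~\cite{meckesbook} for background). The functions to which they are applied have the same law under $O(d)$.
\begin{itemize}
\item If $A$ and $X$ are symmetric with zero trace, then $\tr(Ak^\top Xk)$ has mean zero, and Schur orthogonality gives
\begin{equation}\label{eq:schur}
\E\big[\tr(Ak^\top Xk)^2\big]=\frac{2\,\|A\|_F^2\,\|X\|_F^2}{(d-1)(d+2)}.
\end{equation}
In particular, each off-diagonal entry of $k^\top Xk$ has second moment $\|X\|_F^2/((d-1)(d+2))$.
\item There is a universal $c_0>0$ such that, if $H$ is $4\sqrt d$-Lipschitz in the Frobenius norm, then
\begin{equation}\label{eq:concentration}
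\Pr(|H(k)-\E H(k)|\ge t)\le2e^{-c_0t^2}.
\end{equation}
\item For $i<l$, let $\partial_{il}$ denote differentiation along rotations of columns $i$ and $l$ of $k$. Put $\Delta=\sum_{i<l}\partial_{il}^2$ and $|\nabla H|^2=\sum_{i<l}(\partial_{il}H)^2$. The spectral gap of $-\Delta$ is $d-1$, so
\begin{equation}\label{eq:poincare}
\Var H\le\frac{\E|\nabla H|^2}{d-1}.
\end{equation}
\end{itemize}
Let $j_0=\lfloor d/2\rfloor$, so that $D=j_0(d-j_0)\ge2d^2/9$. Let $\Pi$ be the projection onto the first $j_0$ coordinates. Its traceless part has squared Frobenius norm $D/d$. Let $\gamma\in S_\kappa$ be the positive multiple of $\kappa\Pi+(I-\Pi)$ with determinant one.

\subsubsection{The lower bound in (i)}
Let $g\in S_\kappa$ have singular values $e^{a_1}\ge\dots\ge e^{a_d}$, so that $\sum a_i=0$. By eigenvalue interlacing, the $j$th determinant in \eqref{eq:jacobian} is at least $\exp(2a_{d-j+1}+\dots+2a_d)$. Therefore
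\begin{equation}\label{eq:rho}
\log J_g\le\sum_{i<l}(a_i-a_l)=\sum_{j=1}^{d-1}j(d-j)(a_j-a_{j+1})\le D\log\kappa.
\end{equation}
So $\beta_{S_\kappa}(q)\le\kappa^Dq$, and $q_d(\kappa)\ge\frac12\kappa^{-D}$.

\subsubsection{The upper bounds in (i)}
If $\nu(\gamma^{-1}E)\ge3/4$, the attack $g=\gamma^{-1}$ shows that $q_d(\kappa)\le\nu(E)$. Two such sets $E$ will be constructed. Both depend only on the subspace $V=V_{j_0}$ of the flag.

Under $\nu$, this subspace is the column span of a $d\times j_0$ standard Gaussian matrix $Y$. Let $Y_1$ be the top square block of $Y$, and $Y_2$ the remaining block. Then $V$ is the graph of $Z=Y_2Y_1^{-1}$, a matrix with $D$ entries. Substituting $Y_2=ZY_1$ and integrating out $Y_1$ shows that $Z$ has density proportional to $\det(I+Z^\top Z)^{-d/2}$. The map $\gamma$ sends $Z$ to $Z/\kappa$.

For the first bound, note that $\det(I+Z^\top Z)=\det(Y^\top Y)/\det(Y_1^\top Y_1)$. Each of the last two determinants is a product of independent $\chi^2$ variables. Concavity of the logarithm gives $\log n+\E\log\chi^2_1\le\E\log\chi_n^2\le\log n$, and $\E\log\chi_1^2>-2$. Hence
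\[
\E\log\det(I+Z^\top Z)=\sum_{i=0}^{j_0-1}\big(\E\log\chi^2_{d-i}-\E\log\chi^2_{j_0-i}\big)\le\log\binom d{j_0}+2j_0\le2d.
\]
By Markov's inequality, $\Omega=\{\log\det(I+Z^\top Z)\le8d\}$ has measure at least $3/4$. Take $E=\gamma\Omega$. A change of variables gives
\[
\nu(E)=\kappa^{-D}\int_\Omega\left(\frac{\det(I+Z^\top Z)}{\det(I+\kappa^{-2}Z^\top Z)}\right)^{d/2}d\nu\le\kappa^{-D}e^{4d^2}\le(e^{18}/\kappa)^D.
\]

For the second bound, let $x_1,\dots,x_{j_0}$ be the eigenvalues of $(I+Z^\top Z)^{-1}$. They are the squared cosines of the principal angles between $V$ and the range of $\Pi$. If the flag is represented by $k$, then
\[
H_1=\sum_ix_i=\|\Pi k\Pi\|_F^2,\qquad H_2=\sum_ix_i(1-x_i)=\|\Pi k\Pi k^\top(I-\Pi)\|_F^2.
\]
Both functions are $4\sqrt d$-Lipschitz in $k$. By \eqref{eq:schur}, and since $(d-1)(d+2)\le9d^2/8$,
\[
\E H_2=\frac{D^2}{d(d-1)(d+2)}\ge\frac d{32}.
\]
The map $\gamma$ replaces each $x_i$ by
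\[
\frac{x_i}{x_i+\kappa^{-2}(1-x_i)}\ge x_i+(1-\kappa^{-2})\,x_i(1-x_i),
\]
so $H_1(\gamma V)\ge H_1(V)+(1-\kappa^{-2})H_2(V)$. Put $t=(1-\kappa^{-2})d/128$ and $E=\{H_1\ge\E H_1+t\}$. Then $\gamma V\in E$ whenever $H_1(V)\ge\E H_1-t$ and $H_2(V)\ge d/64$. By \eqref{eq:concentration},
\[
\nu(E)\le2e^{-c_0t^2},\qquad\nu(\gamma^{-1}E)\ge1-4e^{-c_0t^2}.
\]
If $16e^{-c_0t^2}\le1$, the second measure is at least $3/4$, and $q_d(\kappa)\le2e^{-c_0t^2}$. Otherwise, the bound $q_d(\kappa)\le16e^{-c_0t^2}$ is trivial.

\subsubsection{The limit in (ii)}
Fix $t>0$. For each $d$, take any $g\in S_\kappa$ with $\log\kappa=t/d$, and write $g^\top g=e^{2X}$. Then $\tr X=0$ and $\|X\|_{\rm op}\le t/d$. Put
\[
W=k^\top Xk,\qquad\sigma^2=\frac{2d(d+1)}{3(d+2)}\,\|X\|_F^2.
\]
By \eqref{eq:rho}, $\|X\|_F^2=\frac1d\sum_{i<l}(a_i-a_l)^2\le D(\log\kappa)^2/d$, with equality for $g=\gamma$. The largest possible value of $\sigma^2$ therefore converges to $t^2/6$. The implied constants below depend only on $t$.

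A Taylor expansion in operator norm gives
\[
\log\det\big((e^{2W})_{[j]}\big)=2\sum_{i\le j}W_{ii}+2\sum_{i\le j<l}W_{il}^2+O(j/d^3).
\]
Summing over $j$ in \eqref{eq:jacobian}, and using $\tr W=0$,
\begin{equation}\label{eq:LAN}
\log J_g=-T-Q_1+O(1/d),\qquad T=\sum_i(d+1-2i)W_{ii},\qquad Q_1=2\sum_{i<l}(l-i)W_{il}^2.
\end{equation}
Rotating columns $i$ and $l$ changes only two diagonal entries of $W$, and preserves their sum. One has $\partial_{il}W_{ii}=\pm2W_{il}$ and $\partial_{il}^2W_{ii}=2(W_{ll}-W_{ii})$. Consequently,
\[
\Delta T=-2d\,T,\qquad Q_2:=\frac{|\nabla T|^2}{2d}=\frac8d\sum_{i<l}(l-i)^2W_{il}^2.
\]
Since $\sum_{i<l}(l-i)=d(d^2-1)/6$ and $\sum_{i<l}(l-i)^2=d^2(d^2-1)/12$, formula \eqref{eq:schur} gives
\[
\E Q_1=\sigma^2/2,\qquad\E Q_2=\sigma^2.
\]
Both $Q_1$ and $Q_2$ have the form $Q=\sum_{i<l}w_{il}W_{il}^2$ with $0\le w_{il}\le8d$. Along a curve $ke^{sA}$, with $A$ skew-symmetric, the derivative of $W$ is $WA-AW$. Hence
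\[
|\nabla Q|=O\big(d\,\|X\|_F\|X\|_{\rm op}\big)=O(d^{-1/2}),
\]
and \eqref{eq:poincare} gives $\Var Q=O(d^{-2})$.

It remains to show that $T$ is asymptotically normal. The argument is that of Meckes for eigenfunctions of the Laplacian~\cite{meckes}. Let $\chi(\omega)=\E e^{\mathrm i\omega T}$. Integration by parts on $SO(d)$ yields
\[
\chi'(\omega)=-\frac{\mathrm i}{2d}\,\E\big[(\Delta T)e^{\mathrm i\omega T}\big]=-\omega\,\E\big[Q_2\,e^{\mathrm i\omega T}\big]=-\omega\sigma^2\chi(\omega)+O(|\omega|/d).
\]
Since $\chi(0)=1$, it follows that $\chi(\omega)=e^{-\sigma^2\omega^2/2}+O(\omega^2/d)$.

Along any subsequence on which $\sigma\to\sigma_0$, \eqref{eq:LAN} now shows that $\log J_g$ converges in law under $\nu$ to $\mathcal N(-\sigma_0^2/2,\sigma_0^2)$. This is the law of the log-likelihood ratio between two unit-variance normal distributions whose means differ by $\sigma_0$. The expression minimized in \eqref{eq:NP} is uniformly Lipschitz in the threshold, and its integrand is bounded and continuous in $\ell$. The minimum therefore converges, and
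\[
\beta(\nu,g^{-1}\nu;q)\longrightarrow\Phi(\Phi^{-1}(q)+\sigma_0).
\]
The choice of $g$ was arbitrary, so $\beta_{S_\kappa}(q)\to\Phi(\Phi^{-1}(q)+t/\sqrt6)$ when $\log\kappa=t/d$. This limit is below $1/2$ for $t<\sqrt6\,\Phi^{-1}(1-q)$, and above $1/2$ for $t>\sqrt6\,\Phi^{-1}(1-q)$. Since $\beta_{S_\kappa}(q)$ is non-decreasing in $\kappa$, (ii) follows. \qed

\subsection{Proof of Proposition \ref{prop:budget}}\label{pf:budget}

\subsubsection{The upper bound}
By Theorem~\ref{thm:higher}, $d\log\kappa_d(q)$ is finite for each $d$ and converges, so it is bounded. As $\kappa_d(q,L)\le\kappa_d(q)$, this proves the claim when $\log L\ge\sqrt q/21$. Assume from now on that $\log L<\sqrt q/21$. Then $L^2-1\le7\log L$, and
\[
t=\frac{L^2-1}{d\sqrt q}\le\frac16.
\]
Let $\mu$ be supported on $S_L$. By Lemma~\ref{lem:rotation}, it may be replaced by $\bar\mu$. With the notation of Section~\ref{pf:notation}, put $w(h)=\|h\Pi\|_F^2/\|h\|_F^2$. If $\cond(h)\le L$, the traceless part of $h^\top h/\|h\|_F^2$ has squared Frobenius norm at most $(L^2-1)^2/d$. By \eqref{eq:schur}, $w$ has mean $j_0/d$ and variance at most $(L^2-1)^2/(2d^2)$ under $\bar\mu$. Chebyshev's inequality gives
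\[
\bar\mu\big(|w-j_0/d|\ge t\big)\le q/2.
\]
Replacing $h$ by $h\gamma$ adds $2\log\kappa$ to $\log(w/(1-w))$. On the interval $[j_0/d-t,\,j_0/d+t]\subset[1/6,2/3]$, this function of $w$ has derivative less than $8$. So if $\log\kappa\ge8t$, then $w(h)\ge j_0/d-t$ implies $w(h\gamma)\ge j_0/d+t$. The event $\{w\ge j_0/d+t\}$ then has probability at most $q$ under $\bar\mu$, and at least $1/2$ under $\bar\mu\gamma$. Hence $\log\kappa_d(q,L)\le8t\le56\log L/(d\sqrt q)$.

\subsubsection{The lower bound}
Put $\varepsilon=\min\{1,\log L\}$ and $\delta=(1/2-q)/4$. Let $Z$ be an $n\times d$ standard Gaussian matrix. With probability at least $1-2e^{-s^2/2}$, its singular values lie within $\sqrt d+s$ of $\sqrt n$~\cite{davidson}. So $\Pr(\cond(Z)>L)\le\delta$ for $n=\lceil Cd/\varepsilon^2\rceil$, where $C$ depends only on $q$.

Let $\mu$ be the law of $k(Z^\top Z)^{1/2}$, rescaled to lie in $G_d$, where $k$ is independent and Haar distributed on $O(d)$. For $g\in G_d$, the polar decomposition shows that $\mu g$ results from the same construction applied to $Zg$. Let $g\in S_\kappa$ have singular values $e^{a_i}$, with $\log\kappa\le1$. The Kullback--Leibler divergence of the law of $Zg$ from the law of $Z$ is
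\[
\frac n2\sum_i\big(e^{2a_i}-1-2a_i\big)\le\frac52\,nd\,(\log\kappa)^2.
\]
By Pinsker's inequality, $\|\mu g-\mu\|_{\rm TV}\le\delta$ whenever $\log\kappa\le c_q\varepsilon/d$, for a suitable $c_q>0$. Finally, let $\mu'$ be $\mu$ conditioned on $S_L$. Then $\|\mu'-\mu\|_{\rm TV}\le\delta$, so $\beta_{\mu',S_\kappa}(q)\le q+3\delta<1/2$. \qed

\subsection{Proof of Lemma \ref{lem:norot}}\label{pf:norot}

Given a noise $\mu$, put
\[
s(k)=\mu\{h:b(h)\in kE\},\qquad t(k)=\mu\{h:b(hg_k)\in kE\}=\mu\{h:b(h)\in k\gamma^{-1}E\}.
\]
If $k$ is Haar distributed, then $\E s(k)=\nu(E)$ and $\E t(k)\ge3/4$.

Suppose $\mu$ certifies $S$ at level $q$. If $s(k)\le q$, then $t(k)\le1/2$. If $s(k)>q$, multiplying the indicator of $\{b(h)\in kE\}$ by $q/s(k)$ gives a test at level $q$, so $t(k)\le s(k)/(2q)$. Also, $t(k)\le1$. Together, these inequalities imply
\[
t(k)\le\frac12+\frac{s(k)}{4q}.
\]
Taking expectations gives $3/4\le1/2+\nu(E)/(4q)$, that is, $q\le\nu(E)$.

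For the second claim, let $f_k(h\cdot x)$ be the indicator of $b(h)\in kE$, with $f_k=0$ outside the orbit of $x$. Then $(f_k)_\mu(g_k\cdot x)=t(k)$. Since $\E t(k)\ge3/4$ and $t(k)\le1$, the event $t(k)\ge1/2$ has probability at least $1/2$. A reliable certifier thus accepts $f_k$, for random $k$, with probability at most $(1+\alpha)/2$. On the other hand, $\E f_k(z)\le\nu(E)$ for every input $z$, so \eqref{eq:coupling} holds with $\nu(E)$ in place of $q$. Hence $1-\alpha-N\nu(E)\le(1+\alpha)/2$. \qed

\subsection{Proof of Proposition \ref{prop:elastic}}\label{pf:elastic}

Let $n=m^2$, and let $z_1,\dots,z_n$ be the centers of the cells of the $m\times m$ grid on the unit square. Let $B$ be the space of $n$-tuples of lines through the origin, on which $K=SO(2)^n$ acts transitively. Fix a line $b_0$, and define
\[
b(h)=\big(\nabla h(z_i)^{-1}b_0\big)_{1\le i\le n}.
\]
Fix a smooth function $\zeta$, supported in $(-1/2,1/2)^2$ and equal to $1$ near the origin. For $k=(k_i)\in K$ and $s\in(0,1]$, put
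\[
g_k(z)=z+\sum_{i=1}^n\zeta\big(m(z-z_i)\big)\,\big(k_ig_sk_i^{-1}-I\big)(z-z_i).
\]
The summands have disjoint supports. Their first derivatives are $O(s)$, and their second derivatives are $O(sm)$. So $g_k\in S_{\varepsilon,m}$ when $s=c_1\varepsilon$, for a universal $c_1\in(0,1]$. The map $g_k$ fixes each $z_i$, and has derivative $k_ig_sk_i^{-1}$ there. By the chain rule, $b(hg_k)=k\gamma k^{-1}b(h)$, where $\gamma$ acts as $g_s^{-1}$ on each line. Thus Lemma~\ref{lem:norot} applies.

Under $\nu$, the coordinates $u_i=\log|\tan\theta_i|$ of the $n$ lines are independent, with distribution function $F_1$. The map $\gamma$ adds $s$ to each of them. For $|\omega|\le1/2$,
\[
\E e^{\omega u_i}=\frac1{\cos(\pi\omega/2)}\le e^{2\omega^2}.
\]
Take $E=\{\sum_iu_i\ge ns/2\}$ and $\delta=\exp(-ns^2/32)$. Chernoff's bound, with $\omega=\pm s/8$, gives $\nu(E)\le\delta$ and $\nu(\gamma^{-1}E)\ge1-\delta$. If $\delta\le1/4$, Lemma~\ref{lem:norot} gives $q\le\delta$ and $N\ge(1-3\alpha)/(2\delta)$. If $\delta>1/4$, the bounds $q\le4\delta$ and $N\ge(1-3\alpha)/(8\delta)$ are immediate, because a reliable certifier needs at least one evaluation to distinguish $f=0$ from $f=1$. This proves the proposition with $c=c_1^2/32$. \qed

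\appendix

\section{Arbitrary locally compact groups}\label{app:amenable}

Without the decomposition \eqref{eq:KP}, one can still decide whether a ceiling exists. Below, $S^n$ is the set of products of $n$ elements of $S$.

\begin{proposition}
Let $G$ be a second countable locally compact group. If $G$ is amenable, every compact set can be certified at every level $q<1/2$. Otherwise, there are a compact set $S$ and a number $\rho<1$ such that, for all $n\ge1$, no noise certifies $S^n$ at a level $q>4\rho^{2n}$.
\end{proposition}

\begin{proof}
The first claim follows from \eqref{eq:reiter}, since $\beta(\mu,\mu g;q)\le q+\|\mu g-\mu\|_{\rm TV}$.

For the second, let $R$ be the right regular representation of $G$ on $L^2(G)$, taken with respect to right Haar measure. By the criterion of Kesten and Day~\cite{kesten,day} (see also~\cite[Appendix G]{bhv}), a non-amenable group carries a compactly supported probability measure $m$ such that $\rho=\|\int R(g)\,m(dg)\|<1$. Let $S$ be its support.

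Suppose $\mu$ certifies $S^n$ at level $q$. Multiplying the noise on the left by an independent random element cannot increase $\beta(\mu,\mu g;q)$. So one may assume that $\mu$ has a density $w$, and then $\mu g$ has density $w_g(h)=w(hg^{-1})$. The Hellinger affinity
\[
A(g)=\int\sqrt{w\,w_g}=\big\langle R(g)\sqrt w,\sqrt w\big\rangle
\]
is a positive-definite function, and $\int A\,dm^{*n}\le\rho^n$. For $g\in S^n$, the set $E=\{q\,w_g>w\}$ has $\mu(E)\le q$, so its complement has measure at least $1/2$ under $\mu g$. On this complement, $\sqrt{w\,w_g}\ge\sqrt q\,w_g$. Hence $A\ge\sqrt q/2$ on $S^n$, and $\sqrt q/2\le\rho^n$.
\end{proof}

\section{An explicit noise in every dimension}\label{app:noise}

The noises in Section~\ref{pf:boundary} depend on a choice of measures satisfying \eqref{eq:reiter}. On $G_d$ there is a direct alternative. Let $\wedge^jh$ be the $j$th exterior power of $h$. Its operator norm is the product of the $j$ largest singular values of $h$. For $\eta>0$, let $\mu^{(\eta)}$ have density proportional to
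\[
\prod_{j=1}^{d-1}\|\wedge^jh\|_{\rm op}^{-2(1+\eta)}
\]
with respect to Haar measure.

Write $h=k_1\diag(e^{a_i})k_2$, with gaps $t_j=a_j-a_{j+1}\ge0$. In these coordinates, Haar measure is proportional to $\prod_{i<l}\sinh(a_i-a_l)\,dk_1\,dt\,dk_2$~\cite[Chapter I, \S5]{helgason}. So under $\mu^{(\eta)}$, the factors $k_1,k_2$ are Haar distributed and independent of each other and of the gaps, whose density is proportional to
\[
\exp\Big(-\eta\sum_jj(d-j)\,t_j\Big)\prod_{i<l}\big(1-e^{-2(a_i-a_l)}\big).
\]
To sample the gaps, draw independent exponential variables with rates $\eta j(d-j)$, and accept them with probability equal to the last product.

\begin{proposition}
For all $\kappa\ge1$ and $q\in(0,1)$, $\beta_{\mu^{(\eta)},S_\kappa}(q)\to\beta_{S_\kappa}(q)$ as $\eta\to0$.
\end{proposition}

\begin{proof}
As $\eta\to0$, the exponential variables tend to infinity in probability, and the acceptance probability tends to one. So every gap $t_j$ tends to infinity in probability. Since $G_d$ is unimodular, the likelihood ratio of $\mu^{(\eta)}g$ to $\mu^{(\eta)}$ is
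\[
\ell(h)=\prod_{j=1}^{d-1}\left(\frac{\|\wedge^j(hg^{-1})\|_{\rm op}}{\|\wedge^jh\|_{\rm op}}\right)^{-2(1+\eta)}.
\]
For $g\in S_\kappa$, each ratio in this product lies in $[\kappa^{-d},\kappa^d]$. After division by its norm, $\wedge^j\diag(e^{a_i})$ is within $e^{-t_j}$ of the projection onto $e_1\wedge\dots\wedge e_j$. Put $g'=(g^\top)^{-1}$. The $j$th ratio is then within $\kappa^de^{-t_j}$ of
\[
\big|\wedge^j(g'k_2^\top)(e_1\wedge\dots\wedge e_j)\big|=\det\big((k_2\,g'^\top g'\,k_2^\top)_{[j]}\big)^{1/2}.
\]
By \eqref{eq:jacobian}, $\E|\ell(h)-J_{g'}(k_2^\top)|\to0$, uniformly over $g\in S_\kappa$. Formula \eqref{eq:NP} then shows that $\beta(\mu^{(\eta)},\mu^{(\eta)}g;q)-\beta(\nu,g'^{-1}\nu;q)\to0$, again uniformly. The map $g\mapsto g'$ is a bijection of $S_\kappa$, and the claim follows.
\end{proof}

\end{document}
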